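# Rank of Nuclear-Norm Regularized Solutions of the Sylvester Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the rank of a nuclear-norm regularized solution of $AX+XB=C$ can be. The penalty is meant to lower the rank, but it can raise it above the rank $\rho$ of the exact solution. Let $\kappa$ be the condition number of the equation. For normal $A$ and $B$, we prove that the worst-case rank is of order $\rho\log 2\kappa$. For general coefficients it is $\rho\kappa^{2-o(1)}$. For positive definite coefficients and a low-rank right-hand side, the regularized solution obeys the Zolotarev bound known for low-rank approximations of the exact solution, with the same sharp leading constant. No bound depends on the dimensions.

## I. Introduction

Large Sylvester equations are usually solved in low-rank form, because a dense solution is expensive to store and to transmit. Deng, Zeng and Hong [1] designed a distributed algorithm that minimizes the squared Sylvester residual plus a convex penalty, and they named the nuclear norm as a penalty that encourages low rank. They proved convergence and, in an example with the $l_1$-norm, compared the regularized solution with the exact one. They did not study the rank of the limit.

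Two lines of work bear on this rank. The first concerns exact solutions. Beckermann and Townsend [2] bounded their singular values by Zolotarev numbers when $C$ has low rank. These bounds do not control the rank of a regularized solution, whose residual need not have low rank.

The second line concerns nuclear-norm penalties for general linear operators. Bach [3] characterized asymptotic rank consistency. McRae [4] bounded the solution rank by $1.1\rho$ when the restricted isometry constant is at most $1/16$, and [5], [6] give recovery guarantees for rank-restricted versions of the problem. For a Sylvester operator with normal coefficients, McRae's hypothesis forces $\kappa^2\le 17/15$, since the extreme singular values are attained on matrices of rank at most two. For larger $\kappa$, the usual Lasso argument [7] gives the bound $\kappa^2\rho$. The soft-thresholding estimates of Bachmayr and Schneider [8] also lose a power of $\kappa$. We know of no rank bound for the regularized problem that uses the Sylvester structure.

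This paper asks what that structure guarantees. The contributions are as follows.

- For normal coefficients, we replace the factor $\kappa^2$ by $O(\log 2\kappa)$, however the spectra are arranged. This order is attained with exact data and diagonal positive definite $A=B$.
- For general coefficients, we show that the exponent in $\kappa^2$ cannot be lowered. The gain therefore depends on normality.
- For positive definite coefficients and low-rank $C$, we find the exact leading term of the worst-case rank as the penalty weight tends to zero.

Section II collects the tools, and Section III states the problem. Sections IV and V treat low-rank solutions and low-rank right-hand sides, respectively. Section VI gives a comparison and two examples, and Section VII concludes.

## II. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\circ$ for the entrywise product. Logarithms are natural, and $\log_+x=\log\max\{1,x\}$. If $Y=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition and $f(0)=0$, we put $f[Y]=\sum_i f(\sigma_i)u_iv_i^T$.

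A matrix $H$ belongs to $\partial\|X\|_*$ exactly when $\|H\|\le1$, $Hv_i=u_i$ and $H^Tu_i=v_i$ for all singular pairs of $X$ with $\sigma_i>0$ (see [4, Eq. (9)]). The next lemma follows at once.

**Lemma 1.** Let $H\in\partial\|X\|_*$.

(i) $X=H(X^TX)^{1/2}$, and $\langle H,f[X]\rangle=\|f[X]\|_*$ whenever $f\ge0$ on $[0,\infty)$.

(ii) If a real or complex matrix $H_0$ satisfies $\|H-H_0\|<1$, then $\operatorname{rank}X\le\operatorname{rank}H_0$.

Moreover, if $M$ is positive definite and $H$ is orthogonal, then $H\in\partial\|MH\|_*$.

**Lemma 2 (Lewis [9]).** If $\psi:\mathbb R\to\mathbb R$ is even, convex and differentiable, then $Y\mapsto\sum_i\psi(\sigma_i(Y))$ is convex and differentiable on $\mathbb C^{m\times r}$. Its gradient at a real matrix $Y$ is $\psi'[Y]$.

For $\kappa>1$, the Zolotarev number of the intervals $\pm[1/\kappa,1]$ has the classical form
$$Z_d(\kappa)=\min_{p_1,\dots,p_d>0}\ \max_{x\in[1/\kappa,1]}\ \prod_{j=1}^d\Big(\frac{x-p_j}{x+p_j}\Big)^2 .$$
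Let $\mu_\kappa$ be the value of the Grötzsch ring function at $1/\kappa$.

**Lemma 3 ([2, Section 3]).** We have $\mu_\kappa\le\log4\kappa$ and
$$e^{-\pi^2d/\mu_\kappa}\le Z_d(\kappa)\le4e^{-\pi^2d/\mu_\kappa}.$$

## III. Problem Formulation

Let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{r\times r}$ and $C\in\mathbb R^{m\times r}$. Define
$$\mathcal S(X)=AX+XB,\qquad \mathcal S^*(Y)=A^TY+YB^T,\qquad \mathcal T=\mathcal S^*\mathcal S .$$
We assume $\mathcal S\neq0$. Let $\Lambda$ and $\delta$ be its largest and smallest singular values, and let $\kappa=\Lambda/\delta\in[1,\infty]$. When $\delta>0$, the exact solution is $X^*=\mathcal S^{-1}(C)$.

For $\alpha>0$, let $X_\alpha$ be any solution of
$$\min_X\ \tfrac12\|AX+XB-C\|_F^2+\alpha\|X\|_* . \tag{1}$$
It is unique when $\delta>0$. In all cases it is characterized by
$$\mathcal S^*(C-\mathcal S(X_\alpha))=\alpha H,\qquad H\in\partial\|X_\alpha\|_* . \tag{2}$$

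We study two problems.

(I) *Low-rank solution case.* Let $\mathcal R(\kappa,\rho)$ be the largest rank of $X_\alpha$ over all dimensions, all $\alpha>0$, and all equations with condition number at most $\kappa<\infty$ and $\operatorname{rank}X^*\le\rho$. Let $\mathcal R_{\rm nor}(\kappa,\rho)$ be the same quantity for normal $A$ and $B$. How fast do they grow?

(II) *Low-rank right-hand side case.* How large can $\operatorname{rank}X_\alpha$ be when only $\operatorname{rank}C$ is small?

**Remark 1.** If each of the $n$ agents in Algorithm 3 of [1] uses the penalty $(\alpha/n)\|\cdot\|_*$, their common limit solves (1). Our bounds therefore describe that limit on every connected undirected network.

Replacing each of $A,B,C,X_\alpha,H$ by the direct sum of $\rho$ copies of itself preserves (2) and $\kappa$, and multiplies all ranks by $\rho$. It thus suffices to prove lower bounds for rank one.

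The following estimates are standard in the analysis of the Lasso [7], [10]. We include their short proof.

**Lemma 4.** Let $\operatorname{rank}L\le\rho$, $\Delta=\mathcal S^*(C-\mathcal S(L))$ and $E=L-X_\alpha$.

(i) If $\|\Delta\|\le\alpha/2$, then $\|E\|_*\le12\rho\min\{\alpha/\delta^2,\|L\|\}$.

(ii) If $\Delta=0$ and $\delta>0$, then $\operatorname{rank}X_\alpha\le\kappa^2\rho$.

*Proof:* By (2),
$$\mathcal T(E)=\alpha H-\Delta . \tag{3}$$
Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $L$, and let $E'=(I-P)E(I-Q)$. Since $\|X_\alpha\|_*\ge\|PX_\alpha Q\|_*+\|E'\|_*$,
$$\langle H,E\rangle\le\|L\|_*-\|X_\alpha\|_*\le\sqrt\rho\,\|E\|_F-\|E'\|_* . \tag{4}$$

(i) Pair (3) with $E$, and use (4) and $\|E\|_*\le\sqrt{2\rho}\|E\|_F+\|E'\|_*$. This gives
$$\delta^2\|E\|_F^2+\tfrac\alpha2\|E'\|_*\le2\alpha\sqrt\rho\,\|E\|_F .$$
Hence $\|E\|_*\le6\sqrt\rho\|E\|_F\le12\rho\alpha/\delta^2$. The same pairing gives $0\le\|L\|_*-\|X_\alpha\|_*+\frac12\|E\|_*$. Therefore $\|X_\alpha\|_*\le3\|L\|_*$ and $\|E\|_*\le4\rho\|L\|$.

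(ii) Now $\|\mathcal S(E)\|_F^2\le\alpha\sqrt\rho\|E\|_F$, so $\|\mathcal S(E)\|_F\le\alpha\sqrt\rho/\delta$. By (3), $\operatorname{rank}X_\alpha\le\|H\|_F^2\le\kappa^2\rho$. $\square$

## IV. The Cases of Normal and General Coefficients

### A. Normal Coefficient Case

**Assumption 1.** The matrices $A$ and $B$ are normal.

The main use of normality is the following inequality. Inequalities of this kind, and the averaging argument below, are familiar from noncommutative Dirichlet forms [11].

**Lemma 5.** Under Assumption 1, $\langle\mathcal T(E),f[E]\rangle\ge0$ for every $E$ and every odd, continuous, nondecreasing $f$.

*Proof:* Take spectral decompositions $A=\sum\lambda P_\lambda$ and $B=\sum\beta Q_\beta$. Then $\mathcal T(E)=\sum|\lambda+\beta|^2P_\lambda EQ_\beta$.

For $h>0$, let $\zeta$ have independent centered Gaussian real and imaginary parts of variance $2h$. Since $\mathbb E\,e^{\mathrm i\operatorname{Re}(\zeta z)}=e^{-h|z|^2}$, we have $e^{-h\mathcal T}(E)=\mathbb E\,U_\zeta EV_\zeta$, where
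$$U_\zeta=\sum e^{\mathrm i\operatorname{Re}(\zeta\lambda)}P_\lambda,\qquad V_\zeta=\sum e^{\mathrm i\operatorname{Re}(\zeta\beta)}Q_\beta$$
are unitary. Let $F(Y)=\sum\psi(\sigma_i(Y))$ with $\psi'=f$. Lemma 2 and Jensen's inequality give $F(e^{-h\mathcal T}(E))\le F(E)$. Differentiating at $h=0$ proves the claim. $\square$

The upper bound also covers singular and inconsistent equations.

**Theorem 1.** Let Assumption 1 hold. Suppose that $\operatorname{rank}L\le\rho$ and $\|\mathcal S^*(C-\mathcal S(L))\|\le\alpha/2$. Then every solution of (1) satisfies
$$\operatorname{rank}X_\alpha\le41\rho\,(9+\log_+\chi),\qquad \chi=\min\{\kappa^2,\ \Lambda^2\|L\|/\alpha\}.$$

The choice $L=X^*$ is admissible for every $\alpha$. The logarithm is necessary even for this choice.

**Theorem 2.** There is an absolute constant $q>1$ with the following property. For every $k\ge1$, there is an equation with diagonal positive definite $A=B$ such that, for $\alpha=1$,
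$$\kappa=q^{k-1},\qquad \operatorname{rank}X^*=1,\qquad \operatorname{rank}X_\alpha=k .$$
Consequently, $\mathcal R_{\rm nor}(\kappa,\rho)=\Theta(\rho\log2\kappa)$ with absolute constants.

**Remark 2.** This effect needs both terms of the Sylvester operator. Suppose $B=0$ and $\delta>0$, and let $Q$ project orthogonally onto the row space of $X^*$. Replacing $X$ by $XQ$ increases neither term of (1), so $\operatorname{rank}X_\alpha\le\operatorname{rank}X^*$.

### B. General Coefficient Case

Without Assumption 1, Sylvester operators come close to the bound of Lemma 4(ii), whose proof applies to any invertible linear operator.

**Theorem 3.** For every $\eta>0$, there is $c_\eta>0$ such that, for all $\kappa\ge1$ and $\rho\ge1$,
$$c_\eta\,\rho\,\kappa^{2-\eta}\le\mathcal R(\kappa,\rho)\le\rho\,\kappa^2 .$$

### C. Proofs of Theorems 1–3

*Proof of Theorem 1:* Write $X=X_\alpha$, and take $E$ and $\Delta$ as in Lemma 4. Set
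$$t=\frac{\alpha}{20\Lambda^2},\qquad \tau=\frac{\alpha}{\Lambda^2}\max\{1,\chi\},$$
so that $\|E\|_*\le12\rho\tau$. We first count the singular values of $E$ above $t$. With $g_s(x)=x/(x^2+s^2)$, write
$$f(x):=\arctan\frac xt=f_1(x)+f_2(x),\qquad f_1=\int_t^\tau g_s\,ds,\qquad f_2(x)=\arctan\frac x\tau .$$
Then $\|f_2[E]\|_*\le\|E\|_*/\tau\le12\rho$.

The matrix $g_s[Y]$ is the upper right block of $(\widetilde Y-\mathrm isI)^{-1}$, where $\widetilde Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. By the resolvent identity,
$$g_s[E]+g_s[X]=g_s[X]-g_s[X-L]$$
has rank at most $2\rho$. Its spectral norm is at most $1/s$, because $|g_s|\le1/(2s)$. Integrating over $s$ yields
$$\|f[E]+f_1[X]\|_*\le2\rho\log\frac\tau t+12\rho\le\beta:=2\rho\,(9+\log_+\chi). \tag{5}$$
By Lemma 5, (3), (5) and Lemma 1(i),
$$0\le\langle H-\Delta/\alpha,\ f[E]\rangle\le-\tfrac12\|f_1[X]\|_*+\tfrac32\beta .$$
Thus $\|f_1[X]\|_*\le3\beta$, and (5) gives $\|f[E]\|_*\le4\beta$. Since $f(t)=\pi/4$, we can write $E=E_0+E_1$ with $\operatorname{rank}E_0\le16\beta/\pi$ and $\|E_1\|\le t$.

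Let $c=\operatorname{tr}(A)/m$ be the mean eigenvalue of $A$. By normality, $\Lambda$ is the largest modulus of a sum of an eigenvalue of $A$ and one of $B$. Hence $\|B+cI\|\le\Lambda$ and $\|A-cI\|\le2\Lambda$. These shifts leave $\mathcal S$ unchanged, so $\|\mathcal T(E_1)\|\le9\Lambda^2t$. By (3),
$$\|\alpha H-\mathcal T(E_0)\|\le9\Lambda^2t+\alpha/2<\alpha .$$
The matrix $\mathcal T(E_0)$ is a sum of four matrices of rank at most $\operatorname{rank}E_0$. Lemma 1(ii) now gives $\operatorname{rank}X\le64\beta/\pi$, and $128/\pi<41$. $\square$

*Proof of Theorem 2:* Take $q\ge10$, and define $k\times k$ matrices by
$$A=B=\tfrac12\operatorname{diag}(q^i),\quad D=\operatorname{diag}(q^{-i}),\quad W_{ij}=\frac4{(1+q^{j-i})^2},\quad K_{ij}=4q^{-i-j}5^{j-i}.$$
The matrix $K$ has rank one, $\kappa=q^{k-1}$, and $\mathcal T^{-1}(Y)=D^2(W\circ Y)$.

For a skew-symmetric matrix $\Theta$, put
$$H=e^\Theta,\qquad \Psi=(W\circ H)H^T,\qquad M=K-D^2\Psi .$$
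Then $\mathcal T(KH-MH)=H$. If $M$ is symmetric positive definite, Lemma 1 and (2) show that $C=\mathcal S(KH)$ and $\alpha=1$ give $X^*=KH$ and $X_\alpha=MH$. It remains to find such a $\Theta$.

Let $|Y|$ be the largest absolute row or column sum of $Y$. This norm is submultiplicative. Since $W_{ii}=1$ and $0<W_{ij}<4$,
$$\Psi=I+W\circ\Theta-\Theta+N(\Theta),\qquad |N(\Theta)|\le c|\Theta|^2\quad\text{for }|\Theta|\le1,$$
where $c$ is absolute.

For $i<j$ and $d=j-i$, the condition $M_{ij}=M_{ji}$ reads
$$\Psi_{ij}-q^{-2d}\Psi_{ji}=b_d:=4q^{-d}(5^d-5^{-d}).$$
Because $q^{-2d}W_{ji}=W_{ij}$, this is equivalent to
$$\Theta_{ij}=\frac{N_{ij}(\Theta)-q^{-2d}N_{ji}(\Theta)-b_d}{1+q^{-2d}-8(1+q^d)^{-2}} . \tag{6}$$
The denominator is at least $1/2$, and $\sum_{d\ge1}b_d\le40/q$. The right-hand side therefore defines a skew-symmetric matrix of norm at most $4c|\Theta|^2+160/q$. For large $q$, independent of $k$, this continuous map preserves the ball $|\Theta|\le320/q$. Brouwer's theorem gives a solution of (6), and it satisfies $|\Psi-I|=O(1/q)$.

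The symmetric matrix $D^{-1}MD^{-1}$ has entries $4\cdot5^{j-i}-q^{j-i}\Psi_{ij}$ for $i\ge j$. Its diagonal entries are at least $3-|\Psi-I|$. Its absolute off-diagonal row sums are at most $2+2|\Psi-I|$. It is therefore positive definite for large $q$.

The final assertion follows from Theorem 1 and direct sums. $\square$

*Proof of Theorem 3:* The upper bound is Lemma 4(ii). For the lower bound, we construct $A$, $B$ and an invertible diagonal matrix $E=\operatorname{diag}(e_i)$ with exactly one positive entry, such that
$$\mathcal T(E)=I . \tag{7}$$
Then $X^*=\operatorname{diag}(e_i+|e_i|)$ has rank one. For $C=\mathcal S(X^*)$ and $\alpha=1$, condition (2) holds with $H=I$ and the full-rank matrix $X_\alpha=\operatorname{diag}(|e_i|)$. The construction spreads the positive entry of $E$ along a binary tree, in the spirit of the commutator representations of rank-one operators in [12].

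Fix $s>2$. Index rows and columns by the complete binary tree of depth $h\ge1$ with root $o$, and put $w_i=s^{-\operatorname{depth}(i)}$. Constants in $\lesssim$ and $\asymp$ depend only on $s$.

Call two distinct vertices *near* if their distance is at most 16. Each vertex is near to boundedly many others, and $w_i\asymp w_j$ for near vertices. Fix colors $c(i)\in\{1,\dots,c_0\}$, with $c_0$ absolute, so that near vertices have different colors.

*Step 1: a similarity with prescribed diagonal.* Let $\mathcal D=\{d:|d_i|\le w_i/(2s)\text{ for all }i\}$. Given $d\in\mathcal D$, set
$$e_i=-w_i\quad(i\ne o),\qquad e_o=d_o+\sum_{j\ne o}(d_j+w_j).$$
For $i\ne o$, let $t_i$ be the sum of $d_j+w_j$ over the subtree rooted at $i$. Since $s>2$, we have $0<t_i\lesssim w_i$ and $1/s\le e_o\lesssim1$. Moving the amount $t_v$ from the parent of $v$ to $v$, for every $v\neq o$, changes the vector $e$ into $d$.

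Each move can be made by a similarity. Indeed, if
$$G=\begin{pmatrix}1&\theta\\1&1+\theta\end{pmatrix},\qquad\theta=\frac{t_v}{y-x},$$
then $\det G=1$, and $G^{-1}\operatorname{diag}(x,y)G$ has diagonal $(x-t_v,\,y+t_v)$.

Starting from $E$, apply these similarities in four rounds: left edges below vertices of even depth, right edges below those vertices, and then the same for odd depth. Before an edge from $p$ to its child $v$ is processed, its ends lie in different components of the forest of processed edges. The current principal block on $\{p,v\}$ is therefore diagonal, say $\operatorname{diag}(x,y)$. The similarity changes no other diagonal entry.

If $p\neq o$ has even depth, then $x\le-sw_v$ and $y=-w_v$. Otherwise $x\ge d_p\ge-w_v/2$ and $y\le-w_v$. In both cases $|x-y|\ge w_v/2$, so $|\theta|\lesssim1$.

Each round acts on disjoint pairs. Let $U$ be the product of the four rounds, and put $V=E^{-1}U^{-1}E$. Then
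$$UEV=E,\qquad (VU)_{ii}=d_i/e_i . \tag{8}$$
The entries of $U^{\pm1}$ and $V^{\pm1}$ are bounded and vanish beyond distance 4, so these matrices have bounded norms. Their entries are also Lipschitz functions of $d$ in the norm $\max_i|d_i|/w_i$, uniformly in $h$. This follows because $e_o$, $t_v/w_v$, $x/w_v$ and $y/w_v$ are uniformly Lipschitz, and the denominators are bounded away from zero.

*Step 2: the choice of $d$.* Let $K(d)=(U^TU)^{-1}\circ(VV^T)^{-1}$. Its entries are bounded, uniformly Lipschitz in $d$, and zero beyond distance 8. Also $K_{ii}(d)\gtrsim1$.

Put $g_i=\pm\xi^{c(i)}\sqrt{w_i}$ with $0<\xi<1$. Choose the signs in order of increasing color, so that $g_i\sum_{c(j)<c(i)}K_{ij}(0)g_j\ge0$. Then
$$g_i\,(K(0)g)_i\ge\big(K_{ii}(0)-O(\xi)\big)g_i^2 .$$
Fix $\xi$, depending only on $s$, small enough for two properties to hold. First, the right-hand side is $\gtrsim g_i^2$. Second, for near $i,j$ and all $d\in\mathcal D$, one of $|e_ig_i|$ and $|e_jg_j|$ is at least twice the other.

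Let $\gamma=\epsilon g$. The continuous map $d\mapsto\gamma\circ(K(d)\gamma)$ has $i$-th component $O(\epsilon^2w_i)$. For small $\epsilon$ it maps $\mathcal D$ into itself, and so has a fixed point $d$. At this point, $K(d)-K(0)$ has entries $O(\epsilon^2)$. Fixing a small $\epsilon$, again depending only on $s$, we obtain
$$d_i=\gamma_i(K(d)\gamma)_i\asymp w_i,\qquad|\gamma_i|\asymp w_i^{1/2},\qquad |e_i\gamma_i-e_j\gamma_j|\asymp w_i^{3/2}\ \text{ for near }i,j. \tag{9}$$

*Step 3: the coefficients.* Let $\Gamma=\operatorname{diag}(\gamma_i)$. We solve
$$\hat AE+E\hat B=(U^TU)^{-1}\Gamma(VV^T)^{-1},\qquad\Gamma\hat A+\hat B\Gamma=VU \tag{10}$$
entry by entry.

- If $i\ne j$ are not near, both right-hand sides vanish. We set $\hat A_{ij}=\hat B_{ij}=0$.
- If $i,j$ are near, (10) is a $2\times2$ system with determinant $e_j\gamma_j-e_i\gamma_i$ and right-hand sides $O(w_i^{1/2})$ and $O(1)$. By (9), its solution satisfies $|\hat A_{ij}|+|\hat B_{ij}|\lesssim w_i^{-1/2}$.
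- If $i=j$, then by (8) and (9) both equations say that $\hat A_{ii}+\hat B_{ii}=\tau_i:=d_i/(e_i\gamma_i)$. Note that $|\tau_i|\asymp w_i^{-1/2}$.

We use the remaining freedom on the diagonal by setting
$$\hat A_{ii}=\frac{\tau_i}2+\phi_i,\qquad\hat B_{ii}=\frac{\tau_i}2-\phi_i,\qquad\phi_i=J\,c(i)\operatorname{sign}\tau_i,\qquad J=J_0s^{h/2},$$
where $J_0$ is chosen in Step 4.

Define $A=U\hat AU^{-1}$ and $B=V^{-1}\hat BV$. By (8) and (10), $R:=\mathcal S(E)=U^{-T}\Gamma V^{-T}$, and
$$\mathcal S^*(R)^T=R^TA+BR^T=V^{-1}(\Gamma\hat A+\hat B\Gamma)U^{-1}=I .$$
This proves (7).

*Step 4: the condition number.* Let $\hat{\mathcal S}(Y)=\hat AY+Y\hat B$. Since $\mathcal S(UYV)=U\hat{\mathcal S}(Y)V$, the two operators have comparable condition numbers. Write $\hat{\mathcal S}=\mathcal M+\mathcal O$, where $\mathcal M$ multiplies the entry $Y_{ij}$ by
$$m_{ij}=\tfrac12(\tau_i+\tau_j)+\phi_i-\phi_j .$$
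Take $J_0$ so large that $J\ge2\max_i|\tau_i|$. If $\phi_i\ne\phi_j$, then $|m_{ij}|\ge J/2$. If $\phi_i=\phi_j$, then $\tau_i$ and $\tau_j$ have the same sign. In either case, $|m_{ij}|\ge\frac12\max\{|\tau_i|,|\tau_j|\}\gtrsim1$.

A nonzero entry of $\mathcal O$ coming from $\hat A$ couples positions $(i,j)$ and $(i',j)$ with $i,i'$ near, and has size $O(w_i^{-1/2})$. Since $\phi_i\ne\phi_{i'}$, at least one of them differs from $\phi_j$. Hence $|m_{ij}m_{i'j}|\gtrsim Jw_i^{-1/2}$. The entries coming from $\hat B$ are treated in the same way.

Thus $\mathcal O'=|\mathcal M|^{-1/2}\mathcal O|\mathcal M|^{-1/2}$ has entries $O(J_0^{-1/2})$, with boundedly many nonzero entries in each row and column. Fix $J_0$ so that $\|\mathcal O'\|\le1/2$. Then
$$\hat{\mathcal S}=|\mathcal M|^{1/2}(\operatorname{sign}\mathcal M+\mathcal O')|\mathcal M|^{1/2}$$
is invertible, with $\|\hat{\mathcal S}^{-1}\|\lesssim1$ and $\|\hat{\mathcal S}\|\lesssim s^{h/2}$.

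We have obtained rank $2^{h+1}-1$ with condition number at most $c_ss^{h/2}$. Given $\kappa$, take the largest $h$ with $c_ss^{h/2}\le\kappa$. If there is none, use a scalar equation with small $\alpha$. This gives $\mathcal R(\kappa,1)\gtrsim\kappa^{2\log2/\log s}$. Choosing $s$ close to 2 and taking direct sums completes the proof. $\square$

## V. Low-Rank Right-Hand Side Case

In many applications $C$ has low rank while $X^*$ has full rank.

**Assumption 2.** The matrices $A$ and $B$ are symmetric with spectra in $[a,b]$, where $0<a<b$, and $1\le\operatorname{rank}C\le\nu$.

In this section $\kappa$ denotes $b/a$, which bounds the condition number. By [2], $X^*$ can be approximated to relative accuracy $\varepsilon$ with rank $\nu\lceil\pi^{-2}\mu_\kappa\log(4/\varepsilon)\rceil$. Applying Theorem 1 to such an approximation would cost another factor of order $\log2\kappa$. The next result shows that the loss is only additive.

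**Theorem 4.** Let $\varepsilon=\alpha/(b\|C\|)\in(0,1)$.

(i) Under Assumption 2, with an absolute constant $c$,
$$\operatorname{rank}X_\alpha\le\nu\Big(\frac{\mu_\kappa}{\pi^2}\log\frac1\varepsilon+c\log^2 2\kappa\Big).$$

(ii) For fixed $\kappa$ and $\nu$, the largest rank of $X_\alpha$ under Assumption 2 is $(1+o(1))\,\nu\mu_\kappa\pi^{-2}\log(1/\varepsilon)$ as $\varepsilon\to0$.

Before the proof, we express $H$ through an analytic function whose size is bounded independently of $\alpha$. Rescale so that $b=\|C\|=1$ and $\alpha=\varepsilon$. From $\mathcal S^{-1}(Y)=\int_0^\infty e^{-tA}Ye^{-tB}dt$ and (2),
$$\|X^*\|\le\kappa/2,\qquad X^*-X_\alpha=\varepsilon\,\mathcal S^{-2}(H),\qquad\|X^*-X_\alpha\|\le\varepsilon\kappa^2/4 . \tag{11}$$

**Lemma 6.** Let $\Omega=(X_\alpha^TX_\alpha)^{1/2}$. The function
$$F(z)=\big(\Omega+\varepsilon(zI+B)^{-2}\big)^{-1}$$
is analytic in a neighborhood of the disk $|z-1|\le1$. On this disk, $\|F(z)\|\le27\kappa/\varepsilon$ and $\|X^*F(z)\|\le35\kappa^3$. Moreover,
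$$H=\frac1{2\pi\mathrm i}\oint_{|z-1|=1}(zI-A)^{-1}X^*F(z)\,dz . \tag{12}$$

*Proof:* Let $z$ lie in the disk with $\operatorname{Im}z\ge0$. The other half follows by conjugation. Every eigenvalue $\beta$ of $B$ satisfies $\operatorname{Re}(z+\beta)\ge1/\kappa$ and $|z+\beta|\le3$. Hence $\arg(z+\beta)\in[0,\theta]$, where $\cos\theta=1/(3\kappa)$. The Hermitian part of $e^{\mathrm i\theta}(\Omega+\varepsilon(zI+B)^{-2})$ is therefore at least $(\varepsilon\cos\theta/9)I$. This proves analyticity and the first bound.

Next, $\Omega F(z)=I-\varepsilon(zI+B)^{-2}F(z)$ has norm at most $1+27\kappa^3$. Since $X_\alpha=H\Omega$, (11) gives $\|X^*F(z)\|\le1+27\kappa^3+27\kappa^3/4\le35\kappa^3$.

Finally, let $P_\lambda$ be the spectral projectors of $A$. By (11),
$$P_\lambda X^*=P_\lambda H\big(\Omega+\varepsilon(\lambda I+B)^{-2}\big).$$
Thus $H=\sum_\lambda P_\lambda X^*F(\lambda)$, which is (12) by Cauchy's formula. $\square$

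*Proof of Theorem 4:* (i) Set
$$d=\Big\lceil\frac{\mu_\kappa}{\pi^2}\log\frac{216\kappa^3}\varepsilon\Big\rceil,\qquad d'=\Big\lceil\frac2{\pi^2}\log(8\kappa)\log(144\kappa^4)\Big\rceil .$$
Let $R(x)=\prod_j(x-p_j)/(x+p_j)$ attain $Z_d(\kappa)$, and let $Q(x)=\prod_j(x+p_j)$. As in [2], put $L=X^*-R(A)X^*R(B)$.

If $Bv=\beta v$, then $Lv=(I-R(\beta)R(A))(A+\beta I)^{-1}Cv$. The polynomial $Q(x)(1-R(\beta)R(x))$ vanishes at $x=-\beta$. Hence
$$\operatorname{range}L\subseteq\sum_{j<d}Q(A)^{-1}A^j\operatorname{range}C . \tag{13}$$
Lemma 3 gives $Z_d(\kappa)\le\varepsilon/(54\kappa^3)$. By (11) and Lemma 6, on the circle $|z-1|=1$,
$$\|(X^*-L)F(z)\|\le\frac1{4\kappa},\qquad\|LF(z)\|\le36\kappa^3 . \tag{14}$$

Now let $p_1',\dots,p'_{d'}$ attain $Z_{d'}(2\kappa)$, and define
$$\widetilde R(z)=\prod_{j=1}^{d'}\frac{z-p_j'(2-z)}{z+p_j'(2-z)},$$
with denominator $\widetilde Q$. The map $z\mapsto z/(2-z)$ sends the circle to the extended imaginary axis, and sends $[1/\kappa,1]$ into $[1/(2\kappa),1]$. Therefore $|\widetilde R|=1$ on the circle, and Lemma 3 gives $\|\widetilde R(A)\|\le1/(72\kappa^4)$. Put
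$$H_0=\frac1{2\pi\mathrm i}\oint_{|z-1|=1}\Big(I-\frac{\widetilde R(A)}{\widetilde R(z)}\Big)(zI-A)^{-1}LF(z)\,dz .$$
For each $z$, the factor to the left of $L$ is $\widetilde Q(A)^{-1}$ times a polynomial in $A$ of degree less than $d'$. By (13), the columns of $H_0$ lie in the complex span of the spaces $(Q\widetilde Q)(A)^{-1}A^j\operatorname{range}C$ with $j<d+d'$. So $\operatorname{rank}H_0\le\nu(d+d')$.

On the circle, $\|(zI-A)^{-1}\|\le\kappa$. Thus (12) and (14) give $\|H-H_0\|\le\frac14+\frac12<1$. Lemma 1(ii) yields $\operatorname{rank}X_\alpha\le\nu(d+d')$, which proves (i).

(ii) It suffices to prove the lower bound for $\nu=1$. For an integer $d\ge1$, choose $a_0,\dots,a_d\in[1/\kappa,1]$ to maximize $\prod_{i<j}|a_i-a_j|/(a_i+a_j)$. Maximality in each variable implies
$$\prod_{j\ne i}\Big(\frac{a_i-a_j}{a_i+a_j}\Big)^2\ge Z_d(\kappa)\qquad\text{for every }i .$$
Take $A=B=\operatorname{diag}(a_i)$ and $C=\mathbf 1\mathbf 1^T/(d+1)$. Then $(d+1)X^*$ is the positive definite Cauchy matrix with entries $1/(a_i+a_j)$. Cauchy's determinant formula gives
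$$\operatorname{tr}\big((X^*)^{-1}\big)=(d+1)\sum_i2a_i\prod_{j\ne i}\Big(\frac{a_i+a_j}{a_i-a_j}\Big)^2\le\frac{2(d+1)^2}{Z_d(\kappa)} .$$
By (11), $X_\alpha$ has rank $d+1$ whenever $Z_d(\kappa)>(d+1)^2\kappa^2\varepsilon/2$. For any fixed $\vartheta\in(0,1)$ and all small $\varepsilon$, Lemma 3 shows that this holds with $d=\lfloor\vartheta\mu_\kappa\pi^{-2}\log(1/\varepsilon)\rfloor$. Together with (i), this proves (ii). $\square$

## VI. Discussions and Examples

Table I compares the three cases with the bounds that follow from general-purpose arguments.

**Table I. Worst-case rank of $X_\alpha$**

| | Normal coefficients | General coefficients | Assumption 2 |
|---|---|---|---|
| Low-rank matrix | $X^*$, rank $\rho$ | $X^*$, rank $\rho$ | $C$, rank $\nu$ |
| General-purpose bound | $\rho\kappa^2$ | $\rho\kappa^2$ | $\nu\operatorname{poly}(\kappa)\log(2/\varepsilon)$ |
| This paper | $\Theta(\rho\log2\kappa)$ | $\rho\kappa^{2-o(1)}$ | $(1+o(1))\nu\mu_\kappa\pi^{-2}\log(1/\varepsilon)$ |

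**Example 1.** The rank can already increase in dimension two. Let $A=B=\operatorname{diag}(1,5)$, $\alpha=900\sqrt2$ and $C=\mathcal S(X^*)$, where
$$X^*=\begin{pmatrix}600&-200\\162&-54\end{pmatrix},\qquad X=\begin{pmatrix}375&-175\\137&-63\end{pmatrix},\qquad H=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$
Then $\mathcal T(X^*-X)=\alpha H$, and $\sqrt2XH^T=\begin{pmatrix}550&200\\200&74\end{pmatrix}$ is positive definite. Hence $X_\alpha=X$ has rank two, while $X^*$ has rank one.

**Example 2.** Theorem 1 has no analogue for the $l_1$ and $l_{2,1}$ penalties, which are also suggested in [1]. Let $m\ge2$, $r=1$ and $B=0$, so that the $l_1$-norm and the row-wise $l_{2,1}$-norm coincide. Put
$$e=(2m,-1,\dots,-1)^T,\qquad G=\frac{ee^T}{m+1}+mI-\mathbf 1\mathbf 1^T,\qquad A=G^{-1/2}.$$
On $\operatorname{span}\{e,\mathbf 1\}$, the matrix $G$ has determinant $m+1$ and trace in $(0,5m]$. On the orthogonal complement it equals $mI$. Thus $\kappa\le5\sqrt m$.

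Take $X^*=(4m,0,\dots,0)^T$. Since $G\mathbf 1=e$, the $l_1$-regularized solution at $\alpha=1$ is $X^*-e=(2m,1,\dots,1)^T$. One nonzero entry has become $m\ge\kappa^2/25$ nonzero entries, although $A$ is positive definite.

## VII. Conclusions

Nuclear-norm regularization of the Sylvester equation can multiply the rank of the exact solution by a factor of order $\log2\kappa$ for normal coefficients, and by $\kappa^{2-o(1)}$ in general. For positive definite coefficients and a low-rank right-hand side, it attains the Zolotarev rate up to an additive term independent of the penalty weight. These results concern the minimizer and do not bound the ranks along an algorithm's trajectory. The best constant in Theorem 1, and whether Theorem 3 holds with $\eta=0$, are not settled here.
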